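\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{proofof}[1]{\noindent{\bf Proof of #1:}}{\qed\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\eins}{\mathbf{1}}
\newcommand{\relu}[1]{|#1|_+}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lb}{\lambda}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{How Many Neurons of a Deep ReLU Network\\ Are Fully Active at Initialization?}
\author{Claude}
\date{Autonomous unpublished manuscript}
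\maketitle

\begin{abstract}
A neuron is fully active on a data set if its pre-activation takes both signs on the samples. For zero biases, Steinwart expressed the probability of this event through the dual cone of the data entering the layer. Behind the first layer this cone is random, and its size was left open. We determine the probability up to universal constant factors for normal weights, width $m$, every depth $l\le cm$, and every data set $D$ with at most $e^{cm}$ samples. Its order is $\min\{1,\,\omega_{1/l}(D),\,\sqrt m\,l^{-3/2}\}$, where $\omega_{1/l}(D)$ is an explicit measure of the size of $D$ at resolution $1/l$. In particular, $m^{1/3}$ is the order of the largest depth at which such a data set can keep a constant fraction of the neurons fully active.
\end{abstract}

\section{Introduction}

ReLU networks are usually initialized with centered random weights and zero biases, following \cite{He}. A neuron obtained in this way can only act non-linearly on the training data if its pre-activation takes both signs there. Steinwart \cite{St} calls such a neuron \emph{fully active}. Every other neuron is either \emph{inactive}, meaning that it vanishes on the data, or \emph{semi-active}, in which case it is linear on the data.

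To fix notation, let $\relu t:=\max\{0,t\}$ act coordinatewise, and let $G_1\in\R^{m\times d}$ and $G_2,G_3,\ldots\in\R^{m\times m}$ have independent standard normal entries. We consider the layers and their compositions
\[
 H_l(x):=\sqrt{2/m}\;\relu{G_lx},\qquad F_l:=H_l\circ\dots\circ H_1,\qquad F_0:=\mathrm{id}.
\]
Throughout, $h$ is a standard normal vector that is independent of everything else. For finite sets $A$ and $D$ we write
\[
 p(A):=P\Bigl(\min_{x\in A}\ip hx<0<\max_{x\in A}\ip hx\Bigr),\qquad p_l(D):=\E\,p(F_lD).
\]
Thus $p_l(D)$ is the probability that a given neuron of layer $l+1$ is fully active on the data set $D\subset\R^d$. By homogeneity, it does not depend on the variances chosen for the layers. We always assume that $D$ contains a non-zero sample.

Our starting point is \cite[Theorem 3.7]{St}. It considers a neuron with zero bias whose weights are drawn independently from a symmetric, absolutely continuous distribution. If the incoming data $A$ contain a non-zero sample, then the inactive and the semi-active state each have probability equal to the measure of the dual cone of $A$. In layer $l+1$, however, the incoming data form the random set $F_lD$. In \cite{St} the formula is evaluated under the idealized assumption that this set generates the whole positive orthant, which gives $p(F_lD)=1-2^{1-m}$. The actual value is left open.

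Later work has approached the question from two sides. The papers \cite{Lu,SK,RR} bound the probability that neurons or entire networks are dead, without separating semi-active from fully active neurons. A second line of work follows the angle between two inputs. At infinite width this angle obeys the recursion of \cite{CS} and decays like $1/l$, see \cite{HDR}. For finite widths we refer to \cite{BGW,JN,LN,MP}. In particular, \cite{MP} obtains the rate $1/l$ for a pair of antipodal inputs whenever $l=o(m)$. Closest to our question is \cite[Theorem 3.1]{BBC}, by which the output has constant sign on $\Sd$ with probability $0.9$ if $d$ is large, $l\ge d^3$, and $(ld)^{20}\le m\le e^{\sqrt l}$. As far as we know, the order of $p_l(D)$ has not been determined for general data. Moreover, arguments that follow all pairs of $n$ samples by a union bound stop giving the rate $1/l$ once $\log n$ exceeds $m/l$.

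In this paper we determine the order of $p_l(D)$. Section \ref{sec:simple} shows that a finite width forces $p_l(D)\le C\sqrt m\,l^{-3/2}$ even for exponentially large data sets, and that well separated data attain this bound. Section \ref{sec:general} contains the main result, Theorem \ref{thm:main}, which gives matching upper and lower bounds for each individual data set. The proofs are in Section \ref{sec:proofs}, and two appendices provide the Gaussian tools.

\section{The simplest case: Large and well separated data sets}\label{sec:simple}

In the following, $c$ and $C$ are positive universal constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_k$ is the $L_k$-norm of a random variable. The directions and the Gaussian width of a finite set $A$ are
\[
 \widehat A:=\{x/|x|: x\in A,\ x\ne0\},\qquad w(A):=\E\max_{x\in A}\ip hx .
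\]
The empty set has width and diameter zero. A first lemma translates the measure of the dual cone into these terms.

\begin{lemma}\label{lem:pw}
For every finite $A\subset\R^d$ we have $p(A)\asymp\min\{1,w(\widehat A)\}$.
\end{lemma}

Adding samples can only increase $p_l(D)$. At infinite width, $n$ orthogonal samples are mapped to a regular simplex with edges of order $1/l$, whose Gaussian width is of order $\sqrt{\log n}/l$. So $e^{cm}$ samples would keep a constant fraction of the neurons fully active up to a depth of order $\sqrt m$. This leads to our first question.
\begin{description}
\item[Q1.] Up to which depth can a large data set keep the neurons of a network of width $m$ fully active?
\end{description}
The next two results show that the answer is $m^{1/3}$. In them, and in Theorem \ref{thm:main}, $c_0>0$ is a sufficiently small universal constant.

\begin{theorem}\label{thm:cap}
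Let $1\le l\le c_0m$, and let $D\subset\R^d$ have at most $e^{c_0m}$ samples. Then
\[
 p_l(D)\le C\,\frac{\sqrt m}{l^{3/2}}\,.
\]
\end{theorem}

\begin{proposition}\label{prop:sep}
Let $1\le l\le c_0m$ and $0<\delta\le 2/l$. If $\widehat D$ contains $M\ge2$ points with mutual distances at least $\delta$, then
\[
 p_l(D)\ge c\min\bigl\{1,\ \delta\sqrt{\log M},\ \delta\sqrt{m/l}\,\bigr\}.
\]
\end{proposition}

\begin{remark}[Idea of the proof]
Theorem \ref{thm:cap} holds because the network merges the samples into about $e^{Cm/l}$ clusters, and this is few enough for a union bound. We count the clusters with the Wills functional \cite{Vi}, whose relation to covering numbers of non-convex sets was worked out in \cite{Mo}. Two inequalities control this functional along the network. Lemma \ref{lem:linear} treats a Gaussian matrix, and Lemma \ref{lem:neuron} replaces a ReLU by a random deletion of the neuron. The replacement causes an error that depends on the sample. We accumulate this error along the trajectory of each sample, and only then take the maximum over the data set.
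\end{remark}

\section{The general situation}\label{sec:general}

Data sets may have a low dimension or contain many nearly parallel samples, so it remains to ask:
\begin{description}
\item[Q2.] Which geometric features of a given data set determine $p_l(D)$?
\end{description}
It turns out that two features matter, and that both are measured at resolution $1/l$.

\begin{definition}
For $\rho>0$, let $M_\rho$ be the largest size of a subset of $\widehat D$ whose mutual distances exceed $\rho$. We define
\[
 w_\rho:=\max_{u\in\widehat D}w\bigl(\{x\in\widehat D:|x-u|\le\rho\}\bigr),\qquad
 \omega_\rho(D):=\rho\sqrt{\log M_\rho}+w_\rho .
\]
\end{definition}

\begin{theorem}\label{thm:main}
For all $d\ge1$, all $1\le l\le c_0m$, and all data sets $D\subset\R^d$ with at most $e^{c_0m}$ samples we have
\[
 p_l(D)\asymp\min\Bigl\{1,\ \omega_{1/l}(D),\ \frac{\sqrt m}{l^{3/2}}\Bigr\}.
\]
\end{theorem}

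The constants are independent of $d$, $l$, $m$, and $D$. Since $P(F_lD=\{0\})\le l2^{-m}$, it follows from \cite[Theorem 3.7]{St} that the inactive and the semi-active state each have probability $(1-p_l(D))/2$, up to an error of $l2^{-m}$.

\begin{example}[Worst-case data]
A data set with $n\ge2$ directions satisfies $\omega_{1/l}(D)\le C\sqrt{\log n}/l$, and this is sharp if the mutual distances of the directions exceed $1/l$. In the range of Theorem \ref{thm:main} we thus obtain
\[
 \sup_{d,\ |D|\le n}p_l(D)\asymp\min\Bigl\{1,\ \frac{\sqrt{\log n}}{l},\ \frac{\sqrt m}{l^{3/2}}\Bigr\}.
\]
Summing over $l$, the first $c_0m$ layers together contain at most $Cm^{4/3}$ fully active neurons in expectation. Orthogonal samples attain this order if $\log n\ge m^{2/3}$.
\end{example}

\begin{example}[Data of low dimension]
Suppose that $\widehat D$ is a $1/l$-net of the unit sphere of an $s$-dimensional subspace, where $s\ge2$ and $l\ge C$. Comparing volumes gives $\log M_{1/l}\asymp s\log l$, while $w_{1/l}\le\sqrt s/l$. In the range of Theorem \ref{thm:main}, the order of $p_l(D)$ is therefore $\min\{1,\sqrt{s\log l}/l,\sqrt m\,l^{-3/2}\}$.
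\end{example}

\begin{remark}[Scope]
Unlike the formula in \cite{St}, our results require normal weights. We also use equal widths and do not compute the constants. By Lemma \ref{lem:comp} below, $p_l(D)$ is non-increasing in $l$, so Theorem \ref{thm:cap} yields $p_l(D)\le C/m$ for $l>c_0m$. We do not determine the order in that range, nor for more than $e^{c_0m}$ samples.
\end{remark}

\section{Proofs}\label{sec:proofs}

Since $1\le l\le c_0m$, we may assume that $m$ is large. For $k\ge1$ we measure the size of a set by
\[
 \Gamma_k(A):=\diam A+w(A)/\sqrt k .
\]
We write $H$ for a single layer and $g_1,\dots,g_m$ for the rows of its matrix. The universal constant $c_1>0$ is chosen small enough for Lemmas \ref{lem:pair} and \ref{lem:comp}. The facts (G1)--(G5) are listed in Appendix \ref{app:gauss}.

\subsection{Proofs for Section \ref{sec:simple}}

\begin{proofof}{Lemma \ref{lem:pw}}
We may assume $\emptyset\ne A\subset\Sd$. If $\diam A\ge1/2$, both sides are of order one. Otherwise fix $u\in A$. The map $x\mapsto x/\ip xu-u$ sends $A$ to a set $V\subset u^\perp$ containing $0$, and it is bi-Lipschitz with universal constants. Hence $w(V)\asymp w(A)$. Let $Z:=\max_{v\in V}\ip hv$. As $\ip hu$ is independent of $(\ip hv)_{v\in V}$, symmetry gives
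\[
 p(A)=2P(0<\ip hu<Z)\asymp\E\min\{1,Z\}.
\]
By (G2) we have $\|Z\|_2\le C\E Z$, so the assertion follows from the inequalities of Jensen and Paley--Zygmund.
\end{proofof}

The next lemma is a moment version of the concentration of angles studied in \cite{BGW,MP}. For two inputs $x,y$, let $\delta_j$ be the distance between the directions of $F_jx$ and $F_jy$.

\begin{lemma}\label{lem:pair}
Let $A\subset\Sd$ with $\log|A|\le c_1m$. There are decreasing events $\Omega_j$, determined by the first $j$ layers and with $P(\Omega_m^c)\le Ce^{-c_1m}$, on which $F_j$ maps $A$ to non-zero vectors with distinct directions. Moreover, for $1\le k\le c_1m$, $j\ge1$, and distinct $x,y\in A$ we have
\[
 \|\eins_{\Omega_j}\delta_j\|_k\le Ce^{Ckj/m}/j,\qquad
 \|\eins_{\Omega_j}/\delta_j\|_k\le e^{Ckj/m}(1/\delta_0+Cj),
\]
and for each $x\in A$ the sequence $e^{-Ck^2j/m}|F_jx|^{-k}\eins_{\Omega_j}$ is a supermartingale.
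\end{lemma}

\begin{proofof}{Lemma \ref{lem:pair}}
Let $x,y$ be unit vectors with distance $\delta>0$ and angle $\theta$. The vector
\[
 Y:=\bigl(|Hx-Hy|^2/\delta^2,\ |Hx|^2,\ |Hy|^2,\ (|Hx|^2-|Hy|^2)/\delta\bigr)
\]
is the mean of $m$ i.i.d.~vectors with universally bounded sub-exponential norm. By the formula of \cite{CS}, its expectation is $(\phi(\delta)^2/\delta^2,1,1,0)$, where
\[
 \phi(\delta)^2=\delta^2-\tfrac2\pi(\sin\theta-\theta\cos\theta).
\]
Here $\phi(\delta)\asymp\delta$ and $\delta^2-\phi(\delta)^2\asymp\delta^3$, so that $1/\delta+c\le1/\phi(\delta)\le1/\delta+C$. By \eqref{eq:polar}, the new distance $\delta'$ of the directions satisfies
\[
 \delta'^2/\delta^2=\bigl(Y_1-Y_4^2(\sqrt{Y_2}+\sqrt{Y_3})^{-2}\bigr)/\sqrt{Y_2Y_3}\,.
\]
Hence (G5) shows that the $k$-th and the $(-k)$-th moment of $\delta'/\phi(\delta)$ are at most $e^{Ck^2/m}$ when restricted to $\{|Y-\E Y|\le c\}$. The same holds for $|Hx|$ on $\{|Y_2-1|\le c\}$. Let $\Omega_j$ require these events for the current directions of all points and pairs in each of the first $j$ layers. A union bound estimates $P(\Omega_m^c)$, and the last two assertions follow by iteration.

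For the first assertion put $y_j:=\|\eins_{\Omega_j}\delta_j\|_k$. We bound the concave function $\delta/(1+c\delta)\ge\phi(\delta)$ by its tangent at $y_j$, whose coefficients are non-negative. This gives $y_{j+1}\le e^{Ck/m}y_j/(1+cy_j)$, and hence $1/y_j\ge cje^{-Ckj/m}$.
\end{proofof}

We now compare a layer with a linear layer in which each neuron is deleted with probability $1/2$. For a single input the two agree in law, as used in \cite{HN}. For sets, the argument is a form of the contraction principle \cite[Theorem 4.12]{LT}. Given $u\in A$, we write $Z_k(A,u):=\|\max_{x\in A}\ip h{x-u}\|_k$, where the norm refers to $h$ only.

\begin{lemma}\label{lem:comp}
Let $A$ be finite, $u\in A$, and $1\le k\le c_1m$. Then $\E p(HA)\le p(A)$, and the sequence $e^{-Ck^2j/m}Z_k(F_jA,F_ju)^k$ is a supermartingale. In particular,
\begin{equation}\label{eq:comp}
 \|\Gamma_k(F_jA)\|_k\le Ce^{Ckj/m}\,\Gamma_k(A).
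\end{equation}
\end{lemma}

\begin{proofof}{Lemma \ref{lem:comp}}
Multiply each pair $(h_i,g_i)$ by an independent random sign. With $t(x):=\sqrt{2/m}\,h_i\ip{g_i}x$, the contribution of neuron $i$ to $\ip h{Hx}$ then equals $t\vee0$ or $t\wedge0$, each with probability $1/2$. For an arbitrary $b:A\to\R$, let $M_+,M_-,M_0,M_1$ be the maxima of $b+t\vee0$, $b+t\wedge0$, $b$, and $b+t$. Then $M_+=M_0\vee M_1$ and $M_-\le M_0\wedge M_1$. Consequently,
\begin{align*}
 \Phi(M_+)+\Phi(M_-)&\le\Phi(M_0)+\Phi(M_1)&&\text{for increasing }\Phi,\\
 \Phi(M_+-t(u)\vee0)+\Phi(M_--t(u)\wedge0)&\le\Phi(M_0)+\Phi(M_1-t(u))&&\text{for increasing convex }\Phi.
\end{align*}
For the second line, note that both the sum and the maximum of the two arguments are at least as large on the right as on the left. We apply either inequality to one neuron after the other. This replaces $\ip h{Hx}$ by $\sqrt{2/m}\sum_i\beta_ih_i\ip{g_i}x$ with independent fair $\beta_i\in\{0,1\}$. The latter process is distributed as $\sqrt Y\ip{h'}x$, where $Y:=\frac2m\sum_i\beta_ih_i^2$ and $h'$ is an independent standard normal vector.

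Taking $\Phi(t)=\relu t^k$ and using $\E Y^{k/2}\le\E e^{k(Y-1)/2}\le e^{Ck^2/m}$ gives the supermartingale, and (G2) gives \eqref{eq:comp}. Next, take $\Phi=\eins_{(0,\infty)}$ and observe that
\[
 p(A)=2P\bigl(\max_{x\in A}\ip hx>0\bigr)-\eins_{\{A\not\subset\{0\}\}}.
\]
For $A\not\subset\{0\}$ we have $P(HA\not\subset\{0\})\ge1-2^{-m}=P(Y>0)$, and thus $\E p(HA)\le(1-2^{-m})p(A)$.
\end{proofof}

\begin{lemma}\label{lem:stab}
Let $A\subset\Sd$ with $\log|A|\le c_1m$, and let $L$ be an integer such that $N:=m/L\in[4,c_1m]$ and $\Gamma_N(A)\le c$. With probability at least $1-Ce^{-N}$ we have, for all $j\le4L$,
\[
 \Gamma_N(F_jA)+\Gamma_N(\widehat{F_jA})\le C\,\Gamma_N(A)\qquad\text{and}\qquad\min_{x\in A}|F_jx|\ge c .
\]
\end{lemma}

\begin{proofof}{Lemma \ref{lem:stab}}
Fix $u\in A$ and apply the maximal inequality to the two non-negative supermartingales above with $k=N$. This gives $\Gamma_N(F_jA)\le C\Gamma_N(A)$ and $|F_ju|\ge c$. If $\Gamma_N(A)$ is small enough, all $|F_jx|$ are thus bounded from below, and \eqref{eq:norm} gives the rest.
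\end{proofof}

\begin{lemma}\label{lem:cells}
Let $1\le k\le c_1m/2$ and $1\le l\le\min\{m,2m/k\}$. Let $A\subset\Sd$ with $\log|A|\le c_1m$ be the union of at most $e^k$ sets $A_i$. Then
\[
 \bigl\|\eins_{\Omega_l}\min\{1,\Gamma_k(\widehat{F_lA})\}\bigr\|_k\le C\bigl(1/l+\max_i\Gamma_k(A_i)\bigr).
\]
\end{lemma}

\begin{proofof}{Lemma \ref{lem:cells}}
Pick $u_i\in A_i$. Let $X$ be the largest distance between the directions of the $F_lu_i$, and let $Y:=\max_i\Gamma_k(F_lA_i)/|F_lu_i|$. If $Y\le1/2$, then \eqref{eq:norm} and (G3) give $\Gamma_k(\widehat{F_lA})\le C(X+Y)$. So the truncated variable is always at most $C(X+Y)$. Taking the maximum of at most $e^{2k}$ variables increases the $L_k$-norm by at most $e^2$. Lemma \ref{lem:pair} thus yields $\|\eins_{\Omega_l}X\|_k\le C/l$. The Cauchy--Schwarz inequality, together with Lemma \ref{lem:pair} and \eqref{eq:comp} for the exponent $2k$, yields $\|\eins_{\Omega_l}Y\|_k\le C\max_i\Gamma_k(A_i)$.
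\end{proofof}

The following proposition is the core of the argument. It uses the functional $W_\lb$ of Appendix \ref{app:wills}. The point is that $T$ enters the conclusion only through its logarithm.

\begin{proposition}\label{prop:wills}
For every $T\ge3$ there is an integer $L_0$ with the following property. Let $L_0\le L\le m/L_0$ and $N:=m/L$, and let $A\subset\Sd$ satisfy $\log|A|\le m/L_0$ and $\Gamma_N(A)\le T/L$. Then, with probability at least $1-Ce^{-N}$,
\[
 \log W_{L\sqrt N}(F_LA)\le CN\log^2T .
\]
Here $C$ does not depend on $T$.
\end{proposition}

\begin{proofof}{Proposition \ref{prop:wills}}
Constants $C_T$ may depend on $T$. Note that $L\ge L_0$ and $N\ge L_0$, where $L_0$ is as large as we need. Fix $u\in A$, and let $R:=CT/L\ge T/L$ be the bound provided by Lemma \ref{lem:stab}. We put
\[
 \Lambda:=RL^2\sqrt N,\qquad b_*:=e^{(RL)^2},\qquad \bar q:=(Lb_*)^{-2},\qquad r:=\sqrt{2/m}\,L^{-0.9}.
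\]
The numbers $RL$ and $b_*$ depend only on $T$.

\emph{Step 1: Accumulated errors.} Let $q_0:=0$. Denoting the pre-activations in layer $j+1$ by $v_i(x):=\sqrt{2/m}\,(G_{j+1}F_jx)_i$, we define
\[
 q_{j+1}(x):=q_j(x)+\sum_{i=1}^m\Bigl(4(v_i(x)-v_i(u))^2\eins_{\{|v_i(x)-v_i(u)|>r\}}+2\Lambda r^3\eins_{\{|v_i(u)|\le r\}}\Bigr).
\]
Let $E_j$ be the event that, for all $1\le s\le j$ and $x\in A$,
\begin{equation}\label{eq:event}
 \Gamma_N(F_sA)\le R,\quad |F_su|\ge c,\quad |G_s(F_{s-1}x-F_{s-1}u)|\le2\sqrt mR,\quad q_s(x)\le\bar q .
\end{equation}
We claim that $P(E_L^c)\le Ce^{-N}$. The first two conditions are covered by Lemma \ref{lem:stab}, and we stop the network as soon as one of them fails. The third then fails with probability at most $L|A|e^{-m/2}$.

The first part of $q_L(x)$ consists of at most $mL$ terms $\frac8mY^2\eins_{\{|Y|>L^{-0.9}\}}$, where each $Y$ is conditionally centered normal with variance at most $R^2$. Since $L^{-0.9}/R=L^{0.1}/C_T$, we have
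\[
 \E\exp\bigl(Y^2\eins_{\{|Y|>L^{-0.9}\}}/(4R^2)\bigr)\le1+L^{-2}.
\]
This part therefore exceeds $\bar q/2$ for some $x$ with probability at most $|A|\exp(m/L-m\bar q/(64R^2))\le e^{-N}$, because $\bar q/R^2$ depends only on $T$. In the second part, each indicator has conditional probability at most $CL^{-0.9}$. With probability at least $1-e^{-m}$, at most $CmL^{0.1}$ of them are non-zero. Their contribution is then at most $C\Lambda r^3mL^{0.1}\le C_TL^{-2.1}\le\bar q/2$. This proves the claim.

\emph{Step 2: The induction hypothesis.} For $\lb\ge0$, $b>0$, and $0\le j\le L$ let
\[
 U_j(\lb,b):=\E\bigl[W_\lb(F_jA,bq_j)\eins_{E_j}\bigr],\quad B_j:=L^{-2}T^{2(1-j/L)},\quad \Xi(b):=(b/b_*)^N+(b_*/b)^N,
\]
where $F_jA$ is viewed as a family indexed by $A$. We show that
\begin{equation}\label{eq:ind}
 U_j(\lb,b)\le\exp(a_j+B_j\lb^2)\,\Xi(b),\qquad a_j:=N+Cj\,\frac NL\log^2T .
\end{equation}
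For $j=0$ this follows from \eqref{eq:vitale} and $\lb w(A)\le N+B_0\lb^2$. For every $j$, \eqref{eq:vitale} also gives $U_j\le\exp(\lb R\sqrt N)$. This exponent is at most $\lb^2/L^2$ if $\lb\ge\Lambda$, and it is always at most $\lb^2/L^2+N\log b_*$. Hence \eqref{eq:ind} holds automatically unless $\lb\le\Lambda$ and $1\le b\le b_*^2$. We now assume \eqref{eq:ind} for some $j<L$.

\emph{Step 3: A linear layer.} Let $m/4\le\nu\le m$, and let $G$ be an independent standard normal matrix with $\nu$ rows. Let $E'$ be the event that $|G(F_jx-F_ju)|\le2\sqrt mR$ for all $x\in A$, and put
\[
 V_\nu(\lb,b):=\E\bigl[W_\lb(\nu^{-1/2}GF_jA,bq_j)\eins_{E_j\cap E'}\bigr].
\]
For an independent $\zeta:=\sqrt\nu/\chi_{\nu+1}$, Lemma \ref{lem:linear} and $\E\zeta^{\pm2N}\le e^{CN^2/m}$ give
\[
 \E V_\nu(\lb\zeta,b)\le\E U_j(\lb,b\zeta^2)\le\exp\bigl(a_j+CN^2/m+B_j\lb^2\bigr)\,\Xi(b).
\]
Now let $b\le2b_*^2$. If we translate the image of $u$ to the origin, then on $E_j\cap E'$ the coefficient of $-\lb^2/2$ in \eqref{eq:wills} is at most $16R^2+b\bar q\le18R^2$. Hence $\log V_\nu(\lb,b)+9R^2\lb^2$ is convex in $\lb$. Since $(B_j+9R^2)\Lambda^2\le C_TN\le\min\{cm,N^2\}$, Lemma \ref{lem:deconv} applies and yields
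\begin{equation}\label{eq:V}
 V_\nu(\lb,b)\le\exp\Bigl(a_j+\frac{CN^2}m+B_j\lb^2-\frac{3B_j^2\lb^4}{4\nu}\Bigr)\,\Xi(b),\qquad \lb\le2\Lambda,\quad b\le2b_*^2 .
\end{equation}

\emph{Step 4: The ReLU layer.} Let $\lb\le\Lambda$ and $1\le b\le b_*^2$. In $U_{j+1}$ we keep only the event $E_j$ and the third condition of \eqref{eq:event} for $s=j+1$. These, and also $q_{j+1}$, are invariant under changing the signs of rows of $G_{j+1}$. We average over these signs, use $bq_{j+1}\ge bq_j+(q_{j+1}-q_j)$, and apply Lemma \ref{lem:neuron} to one row after the other. The factors $1+\lb^3r^3$ are absorbed by the second part of $q_{j+1}-q_j$. What remains is a linear layer with a binomial number $K\sim B(m,1/2)$ of rows. Using $W_\lb\le|A|$ for $K<m/4$, we get
\[
 U_{j+1}(\lb,b)\le\E\Bigl[V_K\Bigl(\lb\sqrt{2K/m},\,\frac{bm}{2K}\Bigr)\eins_{\{K\ge m/4\}}\Bigr]+|A|e^{-m/8}.
\]
Put $y:=B_j\lb^2$ and $t:=2y/m-3y^2/m^2\in[0,2y/m]$. When \eqref{eq:V} is inserted, its last two terms in the exponent add up to $tK$. Hoeffding's lemma and (G5) give
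\[
 (\E e^{2tK})^{1/2}\le e^{mt/2+mt^2/4}\le e^{y-y^2/(2m)},\qquad
 \E\bigl[(2K/m)^{\pm2N}\eins_{\{K\ge m/4\}}\bigr]\le e^{CN^2/m}.
\]
By the Cauchy--Schwarz inequality and $|A|e^{-m/8}\le N^2/m$ we conclude that
\[
 U_{j+1}(\lb,b)\le\exp\bigl(a_j+CN^2/m+y-y^2/(2m)\bigr)\,\Xi(b).
\]
For $\eta:=2L^{-1}\log T$ we have $y-y^2/(2m)\le(1-\eta)y+m\eta^2/2\le B_{j+1}\lb^2+2(N/L)\log^2T$. As $N^2/m=N/L$, this proves \eqref{eq:ind} for $j+1$.

Finally, let $\lb:=L\sqrt N$. On $E_L$ we have $\lb^2b_*q_L\le N$, and so
\[
 \E[W_\lb(F_LA)\eins_{E_L}]\le e^NU_L(\lb,b_*)\le e^{CN\log^2T}.
\]
Markov's inequality finishes the proof.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:cap}}
Consider the situation of Proposition \ref{prop:wills}, where we enlarge $L_0$ if necessary. Each of the next three statements fails with probability at most $Ce^{-N}$.

First, by Proposition \ref{prop:wills} and Lemmas \ref{lem:cover} and \ref{lem:stab}, the set $\widehat{F_LA}$ is the union of at most $e^k$ sets with $\Gamma_k\le C\sqrt k/(L\sqrt N)\le Ck/m$, where $k:=CN\log^2T\ge N$. Second, Lemma \ref{lem:cells} for the next $L_1:=\lfloor m/k\rfloor\le L$ layers and Markov's inequality give
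\[
 \Gamma_N(\widehat{F_{L+L_1}A})\le\sqrt{k/N}\;\Gamma_k(\widehat{F_{L+L_1}A})\le CL^{-1}\log^3T .
\]
Third, by Lemma \ref{lem:stab} this bound persists, with a larger $C$, for all depths in $[2L,4L]$. We now fix $T$ so large that this final bound is at most $T/(4L)$. This also fixes $L_0$, and we require $c_0\le1/L_0$.

Call a depth $j$ \emph{$L$-good} if $\Gamma_{m/L}(\widehat{F_jD})\le T/L$. Since the layers are independent and positively homogeneous, we have shown the following for $L_0\le L\le m/L_0$: if $j$ is $L$-good, then with conditional probability at least $1-Ce^{-m/L}$ all depths in $[j+2L,j+4L]$ are both $L$-good and $2L$-good.

Lemma \ref{lem:cells} with singletons and $k=m/L_0$ shows that $2L_0$ is $L_0$-good with probability at least $1-Ce^{-m/L_0}$, provided $T$ was chosen large enough. By induction and summation of the failure probabilities, the depth $2L$ is $L$-good with probability at least $1-Ce^{-m/L}$ for all $L=2^iL_0\le m/L_0$. If $4L\le l$, we can pass from $2L$ to $l$ in at most $l/L$ steps with lengths in $[2L,4L]$. Therefore
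\[
 P(l\text{ is not }L\text{-good})\le C(l/L)e^{-m/L}\le Ce^{-m/(2L)}.
\]
The theorem is trivial for $l<4L_0$. Otherwise let $L_*$ be the largest $L=2^iL_0\le l/4$. If $l$ is $L$-good, then $w(\widehat{F_lD})\le T\sqrt m\,L^{-3/2}$. Summing over these dyadic $L$ gives
\[
 \E\min\{1,w(\widehat{F_lD})\}\le Ce^{-m/(2L_0)}+C\sum_{L<L_*}\frac{\sqrt m}{L^{3/2}}\,e^{-m/(4L)}+\frac{T\sqrt m}{L_*^{3/2}}\le\frac{C\sqrt m}{l^{3/2}}\,,
\]
where we used $l\le m$. Lemma \ref{lem:pw} now yields the assertion.
\end{proofof}

\begin{proofof}{Proposition \ref{prop:sep}}
Keep $M':=\min\{M,\lfloor e^{c_1m/(2l)}\rfloor\}\ge2$ of the separated points and apply Lemma \ref{lem:pair} with $k:=2\log M'$. The maximum of $\eins_{\Omega_l}/\delta_l$ over all pairs has $L_k$-norm at most $C/\delta$. With probability at least $1/2$, the $M'$ directions at depth $l$ thus have mutual distances at least $c\delta$. Now apply (G4) and Lemma \ref{lem:pw}.
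\end{proofof}

\subsection{Proofs for Section \ref{sec:general}}

For the lower bound we need a converse of Lemma \ref{lem:comp} for sets of small diameter.

\begin{lemma}\label{lem:rev}
Let $\log|A|\le m$ and $0\ne u\in A$. Then
\[
 \E\,w(HA)\ge\bigl(1-C\diam A/|u|-C/m\bigr)\,w(A).
\]
\end{lemma}

\begin{proofof}{Lemma \ref{lem:rev}}
We may assume $|u|=1$ and $r:=\diam A\le1/2$. Let $\beta_i\in\{0,1\}$ be independent and fair. The signs $(2\beta_i-1)\sign\ip{g_i}u$ are independent of $h$ and the rows, so we may multiply $(h_i,g_i)$ by them. With the odd function $\varphi_x(g):=\ip gx\eins_{\{\ip gx\ip gu<0\}}$ this gives
\[
 \sqrt{m/2}\;\E\,w(HA)=\E\max_{x\in A}\sum_{i=1}^m\bigl(\beta_ih_i\ip{g_i}{x-u}+(1-2\beta_i)h_i\varphi_x(g_i)\bigr).
\]
Put $s^2:=\sum_i\beta_ih_i^2$ and $\tau_i:=\beta_ih_i/s$. The maximum is non-negative, so we may restrict it to the event $E:=\{s\ge\sqrt m/2,\ \max_i|\tau_i|\le1/2\}$, which has probability at least $1-Ce^{-cm}$. Given $h$ and $\beta$, the vector $h':=\sum_i\tau_ig_i$ is standard normal, and $g_i=\tau_ih'+(1-\tau_i^2)^{1/2}\xi_i$ with $\xi_i$ standard normal and independent of $h'$. We insert the point $x$ that maximizes $\ip{h'}{x-u}$ and call the maximal value $Z$. The first terms then contribute
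\[
 \E[s\eins_E]\,w(A)\ge\sqrt{m/2}\,(1-C/m)\,w(A).
\]

To estimate the second terms, write $x=\alpha u+\gamma e$ with a unit vector $e\perp u$, $|\alpha-1|\le r$, and $0\le\gamma\le r$. (If $\gamma=0$, then $\varphi_x=0$.) In the corresponding coordinates $(z_1,z_2)$, the function $\varphi_x$ vanishes unless $|z_1|\le2\gamma|z_2|$, is bounded by $\gamma|z_2|$, and is $\gamma$-Lipschitz in $z_2$. For $\sigma\in[1/2,1]$ consider $\psi(\mu):=\E\varphi_x(\mu+\sigma\xi)$. Oddness gives $\psi(0)=0$. Differentiating the density gives $|\partial_1\psi(\mu_1,0)|\le C\gamma^2$, and differentiating $\varphi_x$ gives $|\partial_2\psi(\mu)|\le C\gamma^2(1+|\mu_2|)$. Hence
\[
 |\psi(\mu)|\le C\gamma^2(|\mu_1|+|\mu_2|+\mu_2^2).
\]
For $\mu=\tau_ih'$, both $\gamma|\mu_1|$ and $\gamma|\mu_2|$ are at most $|\tau_i|Z'$, where $Z':=Z+r|\ip{h'}u|$. By (G2) we have $\|Z'\|_2\le Cw(A)$. The expectation of the second terms is thus bounded in absolute value by
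\[
 C\,\E\Bigl[\eins_E\sum_i|h_i|\bigl(r|\tau_i|w(A)+\tau_i^2w(A)^2\bigr)\Bigr]\le C\bigl(\sqrt m\,r\,w(A)+w(A)^2\bigr).
\]
Since $w(A)\le Cr\sqrt m$ by (G3), the assertion follows.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:main}}
\emph{Upper bound.} Write $\omega:=\omega_{1/l}(D)$. By Theorem \ref{thm:cap} it suffices to show $p_l(D)\le C\omega$ in the case $\omega\le\min\{1,\sqrt m\,l^{-3/2}\}$. If $M_{1/l}=1$, then $\omega=w(\widehat D)$, and Lemmas \ref{lem:comp} and \ref{lem:pw} give $p_l(D)\le p(D)\le C\omega$.

Otherwise we have $\omega\ge c/l$. Let $k:=\max\{1,(l\omega)^2\}$, so that $k\le\min\{l^2,m/l\}\le m^{2/3}$. The balls of radius $1/l$ around a maximal separated set cover $\widehat D$ by at most $e^k$ sets with $\Gamma_k\le3/l$. Lemmas \ref{lem:pw} and \ref{lem:cells} yield
\[
 p_l(D)\le C\sqrt k\;\E\bigl[\eins_{\Omega_l}\min\{1,\Gamma_k(\widehat{F_lD})\}\bigr]+P(\Omega_l^c)\le C\sqrt k/l\le C\omega .
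\]

\emph{Lower bound.} Let $\rho:=\e/l$, where the universal constant $\e\in(0,1)$ is fixed below, and let $N:=c_1m/l$. We can make $N$ large by decreasing $c_0$. Covering a ball of radius $1/l$ by $M_\rho$ balls of radius $\rho$, we see from (G3) that $\omega\le C\omega_\rho(D)/\e$. Proposition \ref{prop:sep} takes care of the term $\rho\sqrt{\log M_\rho}$. So it remains to prove
\[
 p_l(D)\ge c\min\{1,\ w_\rho,\ \rho\sqrt N\}.
\]
Start from a set attaining $w_\rho$ and remove its points one at a time. Each removal decreases the Gaussian width by at most $2\rho$. We thus find $A\subset\widehat D$ with $\diam A\le2\rho$ and
\[
 \tfrac12\min\{w_\rho,\rho\sqrt N\}\le w(A)\le\rho\sqrt N .
\]
It suffices to show $p_l(A)\ge c\min\{1,w(A)\}$, and we may assume $w(A)>0$.

Fix $u\in A$. For $j\le l$, inequality \eqref{eq:comp} with $k=2$ and $k=N$ gives
\begin{equation}\label{eq:mom}
 \|w(F_jA)\|_2\le Cw(A),\qquad \|\diam F_jA\|_4\le C\bigl(\diam A+w(A)/\sqrt N\bigr)\le C\rho .
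\end{equation}
Lemma \ref{lem:pair} gives $\|\eins_{\Omega_j}/|F_ju|\|_4\le C$. We apply Lemma \ref{lem:rev} on $\Omega_j$ and use $w\ge0$ on its complement. By H\"older's inequality,
\[
 \E\,w(F_{j+1}A)\ge\E\,w(F_jA)-C(\rho+1/m)\,w(A).
\]
For small $\e$ and $c_0$ this shows $\E\,w(F_lA)\ge w(A)/2$. By \eqref{eq:mom} and the Paley--Zygmund inequality, $w(F_lA)\ge w(A)/4$ holds with probability at least some universal $c_2>0$.

Let $C_2$ be a large universal constant. If $w(A)\le C_2\diam A$, the claim follows from Proposition \ref{prop:sep} with $M=2$. Otherwise, \eqref{eq:mom}, $\E|F_lu|^2=1$, and Markov's inequality show that, outside an event of probability $c_2/2$, we have $\Omega_l$, $\diam F_lA\le w(A)/8$, and $\max_{x\in A}|F_lx|\le C$. Then \eqref{eq:norm} gives $w(\widehat{F_lA})\ge cw(A)$ with probability at least $c_2/2$, and Lemma \ref{lem:pw} completes the proof.
\end{proofof}

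\appendix
\section{Appendix: Some Gaussian estimates}\label{app:gauss}

We use the following standard facts, see \cite[Chapters 2, 5, and 7]{Ve}. All sets are finite.
\begin{description}
\item[(G1)] (Sudakov--Fernique) If $\varphi$ is $1$-Lipschitz on $A$, then $w(\varphi A)\le w(A)$.
\item[(G2)] (Gaussian concentration) For $k\ge1$ and $u\in A$ we have $Z_k(A,u)\asymp\sqrt k\,\Gamma_k(A)$. Moreover, $\diam A\le Cw(A)$.
\item[(G3)] (Gaussian concentration) If $A=A_1\cup\dots\cup A_M$, then $w(A)\le\max_iw(A_i)+C\sqrt{\log M}\diam A$.
\item[(G4)] (Sudakov) If the mutual distances in $A$ are at least $\delta$, then $w(A)\ge c\delta\sqrt{\log|A|}$.
\item[(G5)] Let $\xi$ be the mean of $m$ i.i.d.~centered sub-exponential vectors of fixed dimension. Let $f$ be a $C^2$-function on a ball $\{|z|\le\kappa\}$ with $f(0)=0$. Then
\[
 P(|\xi|>\kappa)\le Ce^{-cm},\qquad \E\bigl[e^{kf(\xi)}\eins_{\{|\xi|\le\kappa\}}\bigr]\le e^{Ck^2/m}\quad\text{for }1\le|k|\le cm .
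\]
Here the constants depend on $\kappa$, the dimension, and the sub-exponential and $C^2$-norms.
\end{description}
To see (G5), write $kf(\xi)\le k\ip{\nabla f(0)}\xi+C|k||\xi|^2$, separate the two terms by the Cauchy--Schwarz inequality, and use Bernstein's inequality.

For non-zero vectors we have the identity
\begin{equation}\label{eq:polar}
 |x-y|^2=(|x|-|y|)^2+|x||y|\,\bigl|x/|x|-y/|y|\bigr|^2 .
\end{equation}
Together with (G1) it gives, for $0\notin A$,
\begin{equation}\label{eq:norm}
 \Gamma_k(\widehat A)\min_{x\in A}|x|\le\Gamma_k(A),\qquad w(A)\le w(\widehat A)\max_{x\in A}|x|+\diam A .
\end{equation}

\section{Appendix: The Wills functional}\label{app:wills}

For a finite family of points $X_x\in\R^\nu$ and numbers $q_x\ge0$ we define
\begin{equation}\label{eq:wills}
 W_\lb(X,q):=\E\max_x\exp\Bigl(\lb\ip h{X_x}-\frac{\lb^2}2\bigl(|X_x|^2+q_x\bigr)\Bigr),\qquad W_\lb(X):=W_\lb(X,0).
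\end{equation}
For $\lb>0$, completing the square gives
\begin{equation}\label{eq:integral}
 W_\lb(X,q)=\Bigl(\frac{\lb^2}{2\pi}\Bigr)^{\nu/2}\int_{\R^\nu}\exp\Bigl(-\frac{\lb^2}2\min_x\bigl(|y-X_x|^2+q_x\bigr)\Bigr)\,dy .
\end{equation}
Thus $W_\lb$ is translation invariant and at most the number of points. It also satisfies $W_\lb(tX,t^2q)=W_{t\lb}(X,q)$. By \cite{Vi}, every bounded centered Gaussian process $(Y_x)$ satisfies $\E\exp\sup_x(Y_x-\E Y_x^2/2)\le\exp\E\sup_xY_x$. In our notation this gives
\begin{equation}\label{eq:vitale}
 W_\lb(X,q)\le e^{\lb w(X)}.
\end{equation}
The first lemma is a simple instance of the estimates in \cite{Mo}.

\begin{lemma}\label{lem:cover}
If $k\ge2$, $\lb>0$, and $W_\lb(A)\le e^{k-2}$, then $A$ is the union of at most $e^k$ sets $A_i$ with $\Gamma_k(A_i)\le17\sqrt k/\lb$.
\end{lemma}

\begin{proofof}{Lemma \ref{lem:cover}}
Let $r:=4\sqrt k/\lb$, and suppose that $A$ contains $M:=\lfloor e^k\rfloor$ points with mutual distances larger than $r$. Splitting \eqref{eq:integral} into their Voronoi cells gives $W_\lb(A)\ge M(1-Me^{-\lb^2r^2/8})\ge e^k-2$, a contradiction. So at most $e^k$ balls of radius $r$ cover $A$. For the part $A_i$ of $A$ in such a ball, Jensen's inequality in \eqref{eq:wills} gives $\lb w(A_i)-\lb^2r^2/2\le k$. Hence $w(A_i)\le9k/\lb$.
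\end{proofof}

For finite families of real numbers $v_x$ and weights $\mu_x\ge0$, and a standard normal $g\in\R$, we write
\[
 S(v,\mu):=\E\max_x\mu_x\exp(\lb gv_x-\lb^2v_x^2/2).
\]
This is the form that \eqref{eq:wills} takes when all but one coordinate of $h$ are fixed.

\begin{lemma}\label{lem:neuron}
Let $\lb\ge0$, $r>0$, $v_0\in\R$, and $\tilde\mu_x:=\mu_x\exp\bigl(-2\lb^2(v_x-v_0)^2\eins_{\{|v_x-v_0|>r\}}\bigr)$. Then
\[
 S(\relu v,\tilde\mu)+S(\relu{-v},\tilde\mu)\le\bigl(1+\lb^3r^3\eins_{\{|v_0|\le r\}}\bigr)\bigl(S(v,\mu)+S(0,\mu)\bigr).
\]
\end{lemma}

\begin{proofof}{Lemma \ref{lem:neuron}}
By scaling we may assume $\lb=1$, and by symmetry of $g$ we may replace $\relu{-v}$ by $v\wedge0$. The claim is trivial unless both $I_+:=\{x:v_x>0\}$ and $I_-:=\{x:v_x\le0\}$ are non-empty. Put $e(t):=\exp(gt-t^2/2)$ and
\[
 \mu_\pm:=\max_{I_\pm}\tilde\mu_x,\qquad f_\pm:=\max_{I_\pm}\tilde\mu_xe(v_x),\qquad f:=\max_x\mu_xe(v_x),\qquad \mu_*:=\mu_+\wedge\mu_- .
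\]
The left-hand side of the assertion equals $\E[f_+\vee\mu_-+f_-\vee\mu_+]$. Depending on the sign of $g$, we have $f_+\le\mu_+$ or $f_-\le\mu_-$. Checking the four possible sums thus gives
\[
 f_+\vee\mu_-+f_-\vee\mu_+\le S(0,\mu)+f+\relu{\mu_*-f}.
\]
It remains to bound the last term. Let $\mu_+$ and $\mu_-$ be attained at points with values $a>0$ and $-a'\le0$. If $g\notin(-a'/2,a/2)$, then $e(a)\vee e(-a')\ge1$, so $f\ge\mu_*$. Inside this interval we have
\[
 e(a)\ge e^{-a(a+a')/2},\qquad e(-a')\ge e^{-a'(a+a')/2}.
\]
Of the two points, consider one whose value is farthest from $v_0$. Its distance from $v_0$ is at least $(a+a')/2$. If this distance exceeds $r$, then $\mu_x\ge\tilde\mu_xe^{(a+a')^2/2}$ at that point, and again $f\ge\mu_*$. Otherwise $a+a'\le2r$ and $|v_0|\le r$. The interval then has probability at most $r$, and on it we have $f\ge\mu_*e^{-r^2}$. Hence $\E\relu{\mu_*-f}\le r^3S(0,\mu)$.
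\end{proofof}

For convex sets and $q=0$, the analogue of the next lemma follows from Tsirelson's Gaussian formula for intrinsic volumes \cite{Ts}. We need it without convexity. The proof adapts the smooth interpolation used for the Sudakov--Fernique inequality in \cite{Ch}.

\begin{lemma}\label{lem:linear}
Let $G$ be a standard normal matrix with $\nu$ rows, and let $s\sim\chi_{\nu+1}$ be independent of it. Then
\[
 \E\,W_{\lb/s}(GX,q)\le\E\,W_\lb(X,q/s^2).
\]
\end{lemma}

\begin{proofof}{Lemma \ref{lem:linear}}
By scaling and continuity we may assume $\lb=1$ and $q_x>0$. The density of $s$ is proportional to $s^\nu e^{-s^2/2}$, and $\int_0^\infty e^{-s^2/2-r^2/(2s^2)}ds=\sqrt{\pi/2}\,e^{-r}$. Hence there is a constant $\kappa_\nu$ such that
\begin{equation}\label{eq:mix}
 \E\bigl[(2\pi s^2)^{-\nu/2}e^{-r^2/(2s^2)}\bigr]=\kappa_\nu e^{-r},\qquad r\ge0 .
\end{equation}
Put $n_x(y):=(|y|^2+q_x)^{1/2}$. For $\alpha>1$, $Y_x\in\R^\nu$, and $z_x\in\R$ define
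\[
 \Psi(Y,z):=\kappa_\nu\int_{\R^\nu}\Bigl(\sum_xe^{\alpha(z_x-n_x(y-Y_x))}\Bigr)^{1/\alpha}dy .
\]
This function and its first two derivatives are bounded by a multiple of $\sum_xe^{z_x}$. For $t\in[0,1]$ let $\psi(t)$ be the expectation of $\Psi$ at
\[
 Y_x=\sqrt t\,GX_x,\qquad z_x=\sqrt{1-t}\,\ip h{X_x}-(1-t)|X_x|^2/2 .
\]
Gaussian integration by parts gives $\psi'(t)=\frac12\sum_{x,x'}\ip{X_x}{X_{x'}}\,\E Q_{xx'}$, where
\[
 Q_{xx'}:=\nabla_{Y_x}\!\cdot\nabla_{Y_{x'}}\Psi-\partial_{z_x}\partial_{z_{x'}}\Psi+\eins_{\{x=x'\}}\partial_{z_x}\Psi .
\]
We have $\sum_x\nabla_{Y_x}\Psi=0$ by translation invariance, and $\sum_x\partial_{z_x}\Psi=\Psi$ by homogeneity. The symmetric matrix $Q$ therefore has zero row sums, so
\[
 \psi'(t)=-\frac14\sum_{x\ne x'}|X_x-X_{x'}|^2\,\E Q_{xx'}.
\]
For $x\ne x'$, the derivative $f_{xx'}$ of the integrand of $\Psi$ with respect to $z_x$ and $z_{x'}$ is non-positive. Since $|\nabla n_x|\le1$, we obtain
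\[
 Q_{xx'}=\kappa_\nu\int f_{xx'}\bigl(\ip{\nabla n_x(y-Y_x)}{\nabla n_{x'}(y-Y_{x'})}-1\bigr)\,dy\ge0 .
\]
Thus $\psi(1)\le\psi(0)$, and letting $\alpha\to\infty$ gives
\[
 \kappa_\nu\,\E\int\max_xe^{-n_x(y-GX_x)}dy\le\kappa_\nu\,\E\int\max_xe^{\ip h{X_x}-|X_x|^2/2-n_x(y)}dy .
\]
By \eqref{eq:integral} and \eqref{eq:mix} with $r=\min_xn_x(y-GX_x)$, the left side equals $\E W_{1/s}(GX,q)$. On the right we use \eqref{eq:mix} with $r=n_x(y)$ and move the maximum inside the expectation over $s$. Integrating over $y$ then gives the bound $\E W_1(X,q/s^2)$.
\end{proofof}

The last lemma turns the fluctuation of $s$ into a gain at a fixed $\lb$.

\begin{lemma}\label{lem:deconv}
Let $\nu\ge C$ and $\zeta:=\sqrt\nu/\chi_{\nu+1}$, and let $B,\kappa,\Lambda>0$ satisfy $(B+\kappa)\Lambda^2\le c\nu$. Let $f:[0,\infty)\to\R$ be continuous, with $f(\lb)+\kappa\lb^2$ convex and $\E e^{f(\lb\zeta)}\le e^{B\lb^2}$ for all $\lb\ge0$. Then
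\[
 f(\lb)\le B\lb^2-\frac{3B^2\lb^4}{4\nu}+\frac{C\kappa\Lambda^2}\nu,\qquad0\le\lb\le\Lambda .
\]
\end{lemma}

\begin{proofof}{Lemma \ref{lem:deconv}}
It suffices to consider a maximizer $\lb$ of $f(\lb)-B\lb^2+3B^2\lb^4/(4\nu)$ on $[0,\Lambda]$. Since $f(0)\le0$, we may assume $\lb>0$. Put $y:=B\lb^2$. The left derivative then satisfies $t:=\lb f'_-(\lb)\ge2y-3y^2/\nu\ge0$, and convexity gives
\[
 f(\lb z)\ge f(\lb)+t(z-1)-\kappa\Lambda^2(z-1)^2,\qquad z>0 .
\]
Let $\eta:=y/\nu$. The relative entropy of the law of $e^\eta\zeta$ with respect to that of $\zeta$ equals $(\nu+1)(\eta+(e^{-2\eta}-1)/2)\le(\nu+1)\eta^2$. Moreover, $\E\zeta=\sqrt\nu/\E\chi_\nu\ge1$ and $\E\zeta^2=\nu/(\nu-1)$. A change of measure and Jensen's inequality now yield
\begin{align*}
 y\ge\log\E e^{f(\lb\zeta)}&\ge\E f(\lb e^\eta\zeta)-(\nu+1)\eta^2\\
 &\ge f(\lb)+(2y-3y^2/\nu)\eta-C\kappa\Lambda^2(\eta^2+1/\nu)-(\nu+1)\eta^2\\
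 &\ge f(\lb)+\frac{3y^2}{4\nu}-\frac{C\kappa\Lambda^2}\nu\,,
\end{align*}
where the last step uses $y+\kappa\Lambda^2\le c\nu$ and $\nu\ge C$.
\end{proofof}

\end{document}
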